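# Variation Bounds without Monotonicity: The Minimax Regret for a Given Slope Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

The portfolio algorithm of Hazan and Kale rests on a theorem about costs $g(v_t\cdot x)$. If the link $g$ is Lipschitz, strongly convex and *monotone*, then the regret is logarithmic in the quadratic variation $Q$ of the vectors $v_t$, whatever the horizon $T$. We determine how far monotonicity can be relaxed. Consider the class of Lipschitz convex links whose slopes at distance $\varepsilon$ to the right and left of the minimizer have magnitude at most $\omega_+(\varepsilon)$ and $\omega_-(\varepsilon)$. For $1\le Q\le T$, let
$$J=\int_{\sqrt{Q/T}}^{1}\omega_+(\varepsilon)\,\omega_-(\varepsilon)\,\frac{d\varepsilon}{\varepsilon}.$$

1. **Lower bound:** for curvature $b\ge0$ compatible with these slopes, some link in the class forces regret of order at least the monotone rate plus $\min\{\sqrt{QJ},\,J/b\}$, in every dimension $n\ge2$. For the absolute loss on two assets with $Q=1$, the regret grows like $\sqrt{\log T}$.
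2. **Upper bound:** the same rate is attainable, up to a universal constant. Thus the class admits a horizon-free variation bound exactly when the integral converges at zero.

We also show that for monotone links $Q$ can be replaced by the gradual variation of the vectors, with no smoothness assumption. For the absolute loss in high dimension, gradual variation at most one is enough to force regret $\Omega(T^{1/3})$.

## 1 Introduction

Hazan and Kale [HK15] showed that, when price relatives are bounded away from zero, the $\log T$ in Cover's regret bound [Cov91] can be replaced by the logarithm of the quadratic variation of the returns. They derived this from a general theorem on costs $g(v_t\cdot x)$. That theorem has an unusual hypothesis: $g'$ may not change sign. In return, it needs no upper bound on $g''$. This paper asks whether the sign hypothesis is needed, and what should replace it.

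**Monotone links:** Log-wealth satisfies the hypothesis, as does any increasing utility. Costs that penalize deviation from a target do not. Examples are absolute tracking error, quantile loss, and log-wealth with a large penalty on absolute returns.

**Smooth links:** A second route to horizon-free bounds is due to Chiang et al. [CYL+12]. If $g'$ is Lipschitz, then small variation of the vectors implies small variation of the gradients, and their results apply whatever the sign of $g'$. The two sufficient conditions look unrelated.

**A common explanation:** Both conditions control the same quantity, namely the product of the slopes on the two sides of the minimizer, summed over geometric scales. Monotonicity makes one factor zero, and smoothness makes the sum converge. When the sum diverges, an adversary can extract regret at every scale while spending a bounded total amount of variation. We show that this is the only obstruction, and we compute its cost.

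### 1.1 Techniques and Relation to Earlier Work

The closest result is [HK15, Theorem 1]. Gradient-variation bounds for smooth costs appear in [CYL+12, RS13]. Yang et al. [YMJZ14] show that smoothness is needed for such bounds when the algorithm is restricted to gradient queries. They also treat some structured non-smooth costs, including a mistake bound based on the hinge loss. Our lower bounds hold for algorithms that see every past cost in full and have unlimited computation.

For general costs with $\nu$-Hölder gradients, the first-order method of Zhao et al. [ZYLZ25] has an additive term of order $T^{(1-\nu)/2}$. For the costs considered here, with full information, our bounds are horizon-free for every $\nu>0$. Implicit updates [CO20] handle non-smooth costs in terms of a first-power variation, which can be as large as $\sqrt{QT}$. Tsai, Lin and Li [TLL23] relax a different hypothesis of [HK15], the lower bound on price relatives.

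Our lower bound uses estimation problems on nested intervals, a device familiar from logarithmic lower bounds for strongly convex costs [HK14]. Here the data points contract along with the intervals. A phase at scale $\varepsilon$ therefore costs only $O(\varepsilon^2)$ variation per round. The variation budget is divided among the scales in proportion to $\omega_+\omega_-$.

From [HK15] the upper bounds take the regularized leader, the running means, and summation by parts along the mean direction. The new ingredient is a piecewise linear potential with slope $\omega_+-\omega_-$ near the minimizer. This choice turns squared slopes into products of opposite slopes, as in the variance inequality of Bhatia and Davis [BD00]. For links with little curvature we add artificial curvature, as in [BHR07], but only during an initial segment whose length is set by the flatter side of the link.

### 1.2 Setting and main results

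**The game.** Let $K$ be a compact convex subset of the Euclidean unit ball of $\mathbb R^n$. Let $g$ be a continuous convex function on a closed interval $I$. In round $t$ the algorithm chooses a point of $K$. It then sees a vector $v_t$ with $\|v_t\|\le1$ and $v_t\cdot K\subseteq I$, and pays the value of $f_t(x)=g(v_t\cdot x)$ at its point. Regret is measured against the best fixed point of $K$. This is the model of [HK15], rescaled so that their $R$ and $D$ equal one. Except in Theorem 4, we assume
$$\min_\mu\sum_{t=1}^T\|v_t-\mu\|^2\le Q,\qquad 1\le Q\le T.$$

**Slope profiles.** A *profile* $\omega$ is a pair of bounded nondecreasing functions $\omega_\pm:(0,\infty)\to[0,\infty)$. We write $a=\max\{\sup\omega_+,\sup\omega_-\}$ and assume $a>0$. A link *obeys* $\omega$ with *pivot* $z_0\in\mathbb R$ if, for almost every $z\in I$,
$$0\le g'(z)\le\omega_+(z-z_0)\ \text{ when } z>z_0,\qquad -\omega_-(z_0-z)\le g'(z)\le0\ \text{ when } z<z_0.$$
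The sign hypothesis of [HK15] corresponds to the constant profiles $(a,0)$ and $(0,a)$.

A link is *$b$-strongly convex* if $g(z)-bz^2/2$ is convex. We call $b\ge0$ *compatible* with $\omega$ if $b\le a/4$ and either $\omega_+\omega_-\equiv0$ or $\omega_\pm(\varepsilon)\ge2b\varepsilon$ on $(0,1]$. This is no restriction when $b=0$. When $b>0$ some such condition is needed, because the slope at distance $\varepsilon$ from an interior minimizer is at least $b\varepsilon$ in magnitude.

Define
$$\Lambda(Q)=\frac{a^2n}{b}\log\Big(1+\frac{b\sqrt Q}{an}\Big),\qquad J=\int_{\sqrt{Q/T}}^1\omega_+(\varepsilon)\,\omega_-(\varepsilon)\,\frac{d\varepsilon}\varepsilon .$$
When $b=0$, read $\Lambda(Q)=a\sqrt Q$ and $J/b=\infty$. Implied constants are universal unless we say otherwise.

**Main theorem.** Let $\mathcal R$ be the supremum, over all $K$ and all $b$-strongly convex links obeying $\omega$, of the minimax regret. The algorithm knows $K,g,Q,T$ and may randomize.

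**Theorem 1.** *If $n\ge2$ and $b$ is compatible with $\omega$, then*
$$\mathcal R=\Theta\Big(\Lambda(Q)+\min\big\{\sqrt{QJ},\ J/b\big\}\Big).$$
*In particular, with the other parameters fixed, $\mathcal R$ stays bounded as $T\to\infty$ if and only if $\int_0^1\omega_+\omega_-\,d\varepsilon/\varepsilon<\infty$.*

For monotone links $J=0$, so $\Lambda(Q)$ is the optimal rate under the hypotheses of [HK15]. For constant two-sided profiles, $J$ is of order $\log(T/Q)$. For $\omega_\pm(\varepsilon)=\log^{-p}(e/\varepsilon)$ on $(0,1]$, the regret is bounded exactly when $p>1/2$.

The upper bound comes from two algorithms, neither of which needs compatibility. The first is the regularized leader of [HK15]. It does not use $\omega$ or $T$, and uses $Q$ only if $\gamma$ is tuned.

**Theorem 2.** *Let the links be $b$-strongly convex with $b>0$. They may change from round to round, provided they all obey $\omega$ with a common pivot. Then the regularized leader with regularizer $\frac\gamma2\|x\|^2$, $\gamma>0$, satisfies*
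$$\mathrm{Regret}=O\Big(\gamma+\frac{a^2n}b\log\Big(1+\frac{bQ}{\gamma n}\Big)+a+\frac{a^2+J}{b}\Big).$$

**Theorem 3.** *For a fixed convex link $g$ obeying $\omega$, there is an algorithm that, given $g,\omega,Q,T$, has regret $O\big(\sqrt{Q(a^2+J)}\big)$.*

For example, a $1$-Lipschitz link with $\beta$-Lipschitz derivative, $\beta\ge1$, obeys a profile with $a=1$ and $J\le\frac12+\log\beta$. Its regret is therefore $O(\sqrt{Q\log(e\beta)})$. Bounding the gradient variation and applying [CYL+12] gives $O(\beta\sqrt Q)$.

**Gradual variation.** One may also try to replace $Q$ by $\sum_{t\ge2}\|v_t-v_{t-1}\|^2$, which is at most $4Q$ and can be far smaller. Monotonicity then matters even more.

**Theorem 4.** *Assume only that $\sum_{t\ge2}\|v_t-v_{t-1}\|^2\le V$, for a known $V\ge1$.*

1. *If $g$ is monotone, $a$-Lipschitz and $b$-strongly convex with $b\ge0$, then regret $O(\Lambda(V))$ is attainable.*
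2. *If $g(z)=|z|$, $T\ge2$, $V\le T^{1/3}$ and $n\ge T^{2/3}+1$, then for some $K$ every algorithm has worst-case expected regret $\Omega(\sqrt V\,T^{1/3})$.*

## 2 Forcing Regret at Every Scale

### 2.1 Nested estimation problems

Our adversaries draw their sequences at random, independently of the algorithm. A lower bound on the expected regret therefore gives a bad fixed sequence for each algorithm. Both terms of Theorem 1 come from one construction on the line.

**Lemma 5.** *Let $\ell_1,\dots,\ell_m>0$ satisfy $\ell_{k+1}\le\ell_k/4$, and let $W\supseteq[-\ell_1,\ell_1]$ be an interval. Let $N_k$ be positive integers, $\sigma_k>0$ and $\beta\ge0$. Suppose that for $k=1$ and $c=0$, and for each $k\ge2$ and $|c|\le\ell_1$, we are given two convex functions on $W$ such that:*

1. *their derivatives at $c$ are $A>0$ and $-B<0$, where $AB\ge\sigma_k^2$ and $N_k\ge\max\{A/B,B/A\}$;*
2. *each satisfies $\varphi(w)\le\varphi(c)+\varphi'(c)(w-c)+\frac\beta2(w-c)^2$ for $w\in W$ with $|w-c|\le\ell_k$.*

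*Fix $\theta\in(0,3/4]$. There is a random cost sequence whose $k$-th phase consists of $N_k$ draws from the pair at a center $c_k$, and a random point $w^*\in[-\ell_1,\ell_1]$ with $|w^*-c_k|\le\ell_k$ for all $k$, such that every algorithm has expected regret against $w^*$ at least*
$$\frac\theta3\sum_k\ell_k\sigma_k\sqrt{N_k}-\beta\theta^2\sum_kN_k\ell_k^2. \tag{1}$$

*Proof.* Set $c_1=0$. In phase $k$, draw the costs $\varphi_t$ independently, choosing the one with slope $A$ with probability $B/(A+B)$. The slope at $c_k$ then has mean zero and variance $AB$. Let $S_k$ be the sum of these slopes over the phase, and set
$$c_{k+1}=c_k-\theta\ell_k\operatorname{sign}(S_k),\qquad w^*=c_{m+1}.$$
Summing geometric series gives $|c_k|\le\ell_1$, $|w^*-c_k|\le\frac43\theta\ell_k\le\ell_k$, and $|w^*-c_{k+1}|\le\theta\ell_k/3$.

Given the past, the expected cost in a round of phase $k$ is a convex function with derivative zero at $c_k$. So the algorithm pays at least $\varphi_t(c_k)$ in expectation. By condition 2,
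$$\sum_{t\in\text{phase }k}\big(\varphi_t(c_k)-\varphi_t(w^*)\big)\ \ge\ -S_k(w^*-c_k)-\frac\beta2N_k(w^*-c_k)^2\ \ge\ \frac23\theta\ell_k|S_k|-\beta\theta^2N_k\ell_k^2 .$$
Conditionally on $c_k$, we have $\mathbf E S_k^2=N_kAB$. By condition 1,
$$\mathbf E S_k^4\le N_kAB\max\{A,B\}^2+3(N_kAB)^2\le4(N_kAB)^2.$$
Lemma 11 in the appendix gives $\mathbf E|S_k|\ge\frac12\sigma_k\sqrt{N_k}$. Summing over the phases proves (1). □

### 2.2 The lower bound

*Proof.* **[Theorem 1, lower bound]** Lemma 7 below gives $\mathcal R=\Omega(\Lambda(Q))$. Since $\log(1+y)\ge(\log2)\min\{y,1\}$,
$$\Lambda(Q)\ge(\log2)\min\{a\sqrt Q,\ a^2n/b\}. \tag{2}$$
This settles the case $J<9a^2$, so assume $J\ge9a^2$.

Put $\ell_k=4^{-k}$. Define $g$ on $[-1,1]$ by $g(0)=0$ and
$$g'(z)=bz+\tfrac12\omega_+(\ell_k),\qquad g'(-z)=-bz-\tfrac12\omega_-(\ell_k)\qquad\text{for }\ell_k<z<4\ell_k,\ k\ge1.$$
This link is $b$-strongly convex. By compatibility it obeys $\omega$ with pivot $0$.

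We apply Lemma 6 below with $\beta=b$. In its notation, the intervals $[\ell_{k+1},\ell_k]$ with $k\in\mathcal K$ cover $[\sqrt{Q/T},1/16]$. Hence
$$J\le a^2\log16+(\log4)\sum_{k\in\mathcal K}\omega_+(\ell_k)\omega_-(\ell_k)\le3a^2+6J'.$$
So $J'\ge J/9\ge a^2$, and the lemma gives $\mathcal R=\Omega(\min\{\sqrt{QJ},J/b\})$. □

**Lemma 6.** *Let $g$ be convex and $a$-Lipschitz on $[-3/4,3/4]$, with a minimum at $0$. Put $\ell_k=4^{-k}$ and $\mathcal K=\{k\ge2:\ell_k\ge\sqrt{Q/T}\}$. Suppose that for each $k\in\mathcal K$, $g$ has a $\beta$-Lipschitz derivative on each of $(\ell_k,3\ell_k)$ and $(-3\ell_k,-\ell_k)$. Let*
$$A_k=g'(2\ell_k),\qquad B_k=-g'(-2\ell_k),\qquad J'=\sum_{k\in\mathcal K}A_kB_k.$$
*If $J'\ge a^2$, then the minimax regret on the two-asset simplex is $\Omega(\min\{\sqrt{QJ'},J'/\beta\})$.*

*Proof.* Write a portfolio as $x=(\frac12+w,\frac12-w)$ with $|w|\le\frac12$. We use vectors $v_t=(\frac12-y_t,-\frac12-y_t)$ with $|y_t|\le3/16$. Then $\|v_t\|\le1$ and $v_t\cdot x=w-y_t\in[-3/4,3/4]$. At scale $k$ and center $c$, the two costs are given by $y_t=c\mp2\ell_k$. Their slopes at $c$ are $A_k$ and $-B_k$, and they satisfy condition 2 of Lemma 5.

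To divide the budget among the scales, let
$$q=\frac Q{18},\qquad \pi_k=\frac{A_kB_k}{a^2}\le1,\qquad \Pi=\sum_{k\in\mathcal K}\pi_k\ge1.$$
Keep scale $k$ if $\pi_k\ge\ell_k\sqrt{2\Pi/q}$. Since $\sum_{k\ge2}\ell_k=1/12$ and $Q\ge1$, the discarded $\pi_k$ sum to at most $\sqrt\Pi/2\le\Pi/2$.

For a kept scale we have $q\pi_k/(\Pi\ell_k^2)\ge2/\pi_k\ge2$. Therefore
$$N_k:=\Big\lfloor\frac{q\pi_k}{\Pi\ell_k^2}\Big\rfloor\ \ge\ \frac{q\pi_k}{2\Pi\ell_k^2}\ \ge\ \frac1{\pi_k}\ \ge\ \max\Big\{\frac{A_k}{B_k},\frac{B_k}{A_k}\Big\}.$$
So condition 1 holds with $\sigma_k=a\sqrt{\pi_k}$. Summing over the kept scales,
$$\sum_kN_k\ell_k^2\le q,\qquad \sum_k\ell_k\sigma_k\sqrt{N_k}\ge a\sqrt{\frac q{2\Pi}}\cdot\frac\Pi2=\frac{\sqrt{QJ'}}{12}.$$
The first inequality and $\ell_k^2\ge Q/T$ give $\sum_kN_k\le T$.

Run Lemma 5 on the kept scales, and set $y_t=w^*$ in any remaining rounds. In those rounds $w^*$ pays the least possible cost, so the regret against it cannot decrease. In the phase at scale $k$ we have $|y_t-w^*|\le3\ell_k$. The quadratic variation is thus at most $2\sum_t(y_t-w^*)^2\le18q=Q$ for every outcome.

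By (1), the expected regret is at least $\theta\sqrt{QJ'}/36-\beta\theta^2Q/18$. The choice $\theta=\min\{3/4,\sqrt{J'/Q}/(4\beta)\}$ makes this at least $\theta\sqrt{QJ'}/72$. □

Lemma 6 does not limit the curvature below the scale $\sqrt{Q/T}$. For each $T$ we may therefore round off the corner of $|z|+z^2/2$ to get a twice differentiable link with $|g'|\le2$ and $g''\ge1$. For $n=2$ and $Q=1$, its minimax regret is $\Omega(\sqrt{\log T})$ as $T\to\infty$. So [HK15, Theorem 1] fails, for every algorithm, if its sign hypothesis is weakened to $|g'|\le a$.

The next lemma is a version of the classical lower bound for quadratic costs [TW00, ABRT08]. We prove it in order to cover all parameter ranges.

**Lemma 7.** *If $b\le a/4$, then $\mathcal R=\Omega(\Lambda(Q))$.*

*Proof.* By reflection, assume $\sup\omega_+=a$. Let $\alpha=a/4$ and $g(z)=\alpha z+bz^2/2$ on $[-1,1]$. Its slopes lie in $[0,a/2]$, so it obeys $\omega$ with a pivot far enough to the left.

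Put $n'=\min\{n,\lfloor Q\rfloor\}$, $N=\lfloor Q/n'\rfloor$ and $\ell=1/(2\sqrt{n'})$, and take $K=[-\ell,\ell]^{n'}$. Each coordinate $i$ receives at most $N$ rounds with $v_t=\pm e_i$. All other rounds have $v_t=0$. The variation is at most $n'N\le Q$.

The costs on one coordinate are $\pm\alpha w+bw^2/2$. At a center $c$ they have $A=\alpha+bc$ and $B=\alpha-bc$, both in $[\alpha/2,3\alpha/2]$. We apply Lemma 5 to each coordinate with $\sigma_k=\alpha/2$ and $\beta=b$. Let $X=b\ell\sqrt N/\alpha$.

If $X<4$, use a single phase with $\ell_1=\ell$, $N_1=N$ and $\theta=1/48$. Condition 1 holds because $A=B$ at $c=0$. The bound (1) is $\Omega(\alpha\ell\sqrt N)$. Summing over the coordinates gives $\Omega(a\sqrt Q)$, and $a\sqrt Q\ge\Lambda(Q)$.

If $X\ge4$, then $N\ge64$, so $n'=n$ and $X=\Theta(b\sqrt Q/(an))$. Use $m=\lfloor\log_4X\rfloor$ phases, with $\ell_k=4^{1-k}\ell$ and $N_k=\lceil\alpha^2/(b\ell_k)^2\rceil\ge4$. They fit, because
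$$\sum_kN_k\le\frac2{15}\,16^m\frac{\alpha^2}{(b\ell)^2}\le N.$$
With $\theta=1/24$, the bound (1) is at least $m(\theta/6-2\theta^2)\alpha^2/b=m\alpha^2/(288b)$. Summing over the coordinates gives $\Omega(\Lambda(Q))$. □

## 3 Matching the Lower Bound

### 3.1 Preliminaries

Translate the links so that $f_t(x)=g_t(v_t\cdot x-z_0)$, where $g_t$ has pivot $0$. Suppose $g_t$ is $b_t$-strongly convex. Define
$$F_t(x)=\frac\gamma2\|x\|^2+\sum_{\tau\le t}f_\tau(x),\qquad x_{t+1}=\arg\min_{x\in K}F_t(x),\qquad H_t=\gamma\,\mathrm{Id}+\sum_{\tau\le t}b_\tau v_\tau v_\tau^\top.$$
The regularized leader plays $x_t$ in round $t$. We write $\|y\|_H^2=y^\top Hy$, and we use three standard facts.

First, the be-the-leader inequality [KV05] states that
$$\sum_tf_t(x_{t+1})\le\sum_tf_t(x)+\gamma/2\qquad\text{for all }x\in K. \tag{3}$$
So the regret is at most $\gamma/2+\sum_td_t$, where $d_t=f_t(x_t)-f_t(x_{t+1})$.

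Second, suppose $H_t\succeq\gamma\,\mathrm{Id}+b\sum_{\tau\le t}p_\tau p_\tau^\top$ for all $t$, and $\sum_t\|p_t\|^2\le S$. The log-determinant lemma ([HAK07]; [HK15, Lemma 3]) and the AM–GM inequality give
$$\sum_t\|p_t\|^2_{H_t^{-1}}\le\Gamma(S):=\frac nb\log\Big(1+\frac{bS}{\gamma n}\Big)\le\frac S\gamma, \tag{4}$$
with $\Gamma(S)=S/\gamma$ when $b=0$. For $\gamma=\min\{a\sqrt S,a^2n/b\}$, substitution gives $a^2\Gamma(S)\le2\Lambda(S)$. With (2), this choice of $\gamma$ yields
$$\gamma+a^2\Gamma(S)=O(\Lambda(S)). \tag{5}$$

Third, let $\mu_t=\frac1t\sum_{\tau\le t}v_\tau$ and $u_t=v_t-\mu_t$. Then $u_1=0$ and $\mu_t-\mu_{t-1}=u_t/(t-1)$. The usual update for a sample covariance reads
$$\sum_{\tau\le t}v_\tau v_\tau^\top=t\mu_t\mu_t^\top+\sum_{\tau=2}^t\frac\tau{\tau-1}u_\tau u_\tau^\top. \tag{6}$$
Taking traces shows that $\sum_t\|u_t\|^2\le Q$.

We describe one step of the leader by the scalars
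$$z_t=v_t\cdot x_{t+1}-z_0,\quad w_t=\mu_t\cdot x_{t+1}-z_0,\quad \delta_t=v_t\cdot(x_t-x_{t+1}),\quad h_t=\|v_t\|^2_{H_t^{-1}}.$$
Note that $|z_t-w_t|\le\|u_t\|$.

Let $y$ lie on the segment from $x_{t+1}$ to $x_t$. Convexity gives $F_{t-1}(y)\le F_{t-1}(x_{t+1})$, and strong convexity gives $F_t(y)\ge F_t(x_{t+1})+\frac12\|y-x_{t+1}\|_{H_t}^2$. Subtracting, $f_t(y)-f_t(x_{t+1})\ge\frac12\|y-x_{t+1}\|_{H_t}^2$. By Cauchy–Schwarz, it follows that
$$\|x_t-x_{t+1}\|_{H_t}^2\le2d_t,\qquad \theta^2\le2h_t\big(g_t(z_t+\theta)-g_t(z_t)\big)\ \text{ for all $\theta$ between $0$ and $\delta_t$}. \tag{7}$$
Thus $g_t$ strictly increases as one leaves $z_t$ in the direction of $\delta_t$. Since the pivot is $0$,
$$\delta_t>0\ \Rightarrow\ z_t\ge0,\qquad \delta_t<0\ \Rightarrow\ z_t\le0. \tag{8}$$

Given a Lipschitz function $\Psi_t:\mathbb R\to\mathbb R$, define the *excess* of round $t$ as
$$\chi_t=d_t-\big(\Psi_t(w_t+\delta_t)-\Psi_t(w_t)\big)=\int_0^{\delta_t}\big(g_t'(z_t+\theta)-\Psi_t'(w_t+\theta)\big)\,d\theta.$$
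If $g_t$ and $\Psi_t$ are $a$-Lipschitz, then (7) gives $|\delta_t|\le2ah_t$. Hence
$$d_t\le2a^2h_t,\qquad\chi_t\le4a^2h_t. \tag{9}$$

### 3.2 Strongly convex links

*Proof.* **[Theorem 2]** Take $b_t=b$. By (3), it suffices to show that
$$\sum_td_t=O\Big(a^2\Gamma(Q)+a+\frac{a^2+J}b\Big). \tag{10}$$
By (9) and (4), the first $\lceil Q\rceil$ rounds contribute at most $2a^2\Gamma(2Q)\le4a^2\Gamma(Q)$.

For $t>\lceil Q\rceil$, put $\varepsilon_t=\sqrt{Q/t}$, $A_t=\omega_+(2\varepsilon_t)$ and $B_t=\omega_-(2\varepsilon_t)$. Define $\Psi_t$ by $\Psi_t(0)=0$ and
$$\Psi_t'(w)=\begin{cases}A_t-B_t,&|w|<\varepsilon_t,\\ a\operatorname{sign}(w),&|w|>\varepsilon_t.\end{cases}$$
Each $\Psi_t$ is $a$-Lipschitz. Moreover,
$$\sup|\Psi_t-\Psi_{t-1}|\le(A_{t-1}-A_t)+(B_{t-1}-B_t)+2a(\varepsilon_{t-1}-\varepsilon_t),$$
and these bounds sum to at most $4a$. By (6) and (4), we have $\sum_t\|u_t\|^2_{H_t^{-1}}\le\Gamma(Q)$. So by Lemma 8 below, it remains to bound the total excess.

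We claim that
$$\|u_t\|\le\varepsilon_t\quad\Longrightarrow\quad\chi_t\le2A_tB_th_t. \tag{11}$$
Suppose $\delta_t>0$. By (8), $z_t\ge0$, so $w_t\ge-\varepsilon_t$. Let $\theta_0=\min\{\delta_t,(\varepsilon_t-w_t)_+\}$.

For $\theta\in(\theta_0,\delta_t)$, the potential has slope $a$, so the integrand defining $\chi_t$ is nonpositive. For $\theta\in(0,\theta_0)$, we have $|w_t+\theta|<\varepsilon_t$ and $0<z_t+\theta<2\varepsilon_t$. There $g_t'\le A_t$, so the integrand is at most $A_t-(A_t-B_t)=B_t$. Applying (7) at $\theta_0$ gives $\theta_0\le2A_th_t$. Hence $\chi_t\le B_t\theta_0\le2A_tB_th_t$. The case $\delta_t<0$ is the mirror image, with $A_t$ and $B_t$ exchanged. This proves (11).

By (6), $H_t\succeq bt\,\mu_t\mu_t^\top$, so $h_t\le2/(bt)+2\|u_t\|^2_{H_t^{-1}}$. Combining this with (9) and (11),
$$\sum_{t>\lceil Q\rceil}\chi_t\le\frac4b\sum_{t>\lceil Q\rceil}\frac{A_tB_t}t+\frac{8a^2}b\sum_{t:\,\|u_t\|>\varepsilon_t}\frac1t+8a^2\Gamma(Q).$$
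In the second sum $1/t<\|u_t\|^2/Q$, so that sum is at most $1$. The terms of the first sum are nonincreasing in $t$. Comparing with an integral and substituting $\varepsilon=2\sqrt{Q/t}$ bounds it by
$$2\int_{2\sqrt{Q/T}}^2\omega_+(\varepsilon)\omega_-(\varepsilon)\frac{d\varepsilon}\varepsilon\le2J+2a^2.$$
This proves (10). □

**Lemma 8.** *Let $t_0\ge Q$ be an integer. Let $\Psi_t$, for $t_0<t\le T$, be $L$-Lipschitz functions with $\sum_{t\ge t_0+2}\sup|\Psi_t-\Psi_{t-1}|\le4L$. Then*
$$\sum_{t>t_0}d_t\le2\sum_{t>t_0}\chi_t+2L^2\sum_{t>t_0}\|u_t\|^2_{H_t^{-1}}+24L.$$

*Proof.* Let $\Phi_t(x)=\Psi_t(\mu_t\cdot x-z_0)$. Since $w_t+\delta_t=\mu_t\cdot x_t-z_0+u_t\cdot(x_t-x_{t+1})$,
$$d_t\le\chi_t+\Phi_t(x_t)-\Phi_t(x_{t+1})+L|u_t\cdot(x_t-x_{t+1})|.$$
By (7), the last term is at most $L\|u_t\|_{H_t^{-1}}\sqrt{2d_t}\le L^2\|u_t\|^2_{H_t^{-1}}+d_t/2$.

By Cauchy–Schwarz,
$$\sum_{t\ge t_0+2}\|\mu_t-\mu_{t-1}\|=\sum_{t\ge t_0+2}\frac{\|u_t\|}{t-1}\le\sqrt{Q/t_0}\le1.$$
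Hence $\sum_{t\ge t_0+2}\sup_K|\Phi_t-\Phi_{t-1}|\le5L$. Each $\Phi_t$ varies by at most $2L$ over $K$. Summation by parts then gives $\sum_{t>t_0}\big(\Phi_t(x_t)-\Phi_t(x_{t+1})\big)\le2L+2\cdot5L$. Sum the bounds on $d_t$ and rearrange. □

### 3.3 Links without curvature

We now add a quadratic penalty to the costs. If one side of the link is very flat, the best point in hindsight may lie far out on that side, and penalizing every round would charge it too much. So the penalty stops early.

*Proof.* **[Theorem 3]** If the pivot is not interior to $I$, then $g$ is monotone. In that case Theorem 4(1), which is proved independently in Section 5, applies with $b=0$ and $V=4Q$. Otherwise, translate the pivot to $0$ and extend $g$ affinely beyond its domain. The extension still obeys $\omega$.

Let $m(\varepsilon)\in[0,a]$ be the smaller of the right derivative of $g$ at $\varepsilon$ and minus its left derivative at $-\varepsilon$. This is nondecreasing in $\varepsilon$. Define
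$$\rho=\sup\{\varepsilon\in(0,1]:T\varepsilon^2m(\varepsilon)\le24aQ\},\qquad T_0=\lceil Q/\rho^2\rceil.$$
Then $\rho\ge\sqrt{Q/T}$, and so
$$Q\le T_0\le T,\qquad Q\le T_0\rho^2\le2Q,\qquad T\rho^2m(\rho/2)\le96aQ. \tag{12}$$
Put $G=a^2+J$, $\lambda=\sqrt{G/Q}$ and $\gamma=\lambda Q=\sqrt{QG}$.

**The algorithm.** Let $c_t$ be the point of the interval $Z_t=v_t\cdot K-z_0$ nearest to zero. Run the regularized leader with the following links on $Z_t$:
$$g_t(z)=g(z)+\tfrac\lambda2(z-c_t)^2\quad(t\le T_0),\qquad g_t=g\quad(t>T_0).$$
Thus $b_t=\lambda$ for $t\le T_0$, and $b_t=0$ afterwards. Let $x^*$ minimize the original total cost. The penalties are nonnegative, so the original regret is at most $\gamma/2+\sum_td_t$ plus the total penalty at $x^*$. We bound each part by $O(\gamma)$.

**The penalty.** Write $w(x)=\mu_T\cdot x-z_0$ and $\tilde u_t=v_t-\mu_T$. Let $w^0$ be the point of $w(K)$ nearest to zero. Corresponding endpoints of $Z_t$ and $w(K)$ differ by at most $\|\tilde u_t\|$, so $|c_t-w^0|\le\|\tilde u_t\|$. Lemma 9 below gives $|w(x^*)-w^0|\le2\rho$. The penalty at $x^*$ is therefore at most
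$$\frac\lambda2\sum_{t\le T_0}(2\rho+2\|\tilde u_t\|)^2\le4\lambda(T_0\rho^2+Q)\le12\gamma.$$

**Rounds $t\le T_0$.** These links are $\lambda$-strongly convex. They obey the profile $\omega_\pm(\varepsilon)+\lambda\min\{\varepsilon,2\}$ with pivot $0$. The supremum of this profile is $a+2\lambda=O(\sqrt G)$, and its integral is at most $J+2a\lambda+\lambda^2/2=O(G)$. Applying (10) to these rounds, with $\Gamma(Q)\le Q/\gamma$, gives
$$\sum_{t\le T_0}d_t=O\big(GQ/\gamma+\sqrt G+G/\lambda\big)=O(\gamma).$$

**Rounds $t>T_0$.** Here $H_t\succeq\gamma\,\mathrm{Id}+\lambda T_0\mu_{T_0}\mu_{T_0}^\top$. By Jensen's inequality,
$$\|\mu_t-\mu_{T_0}\|^2\le\frac1{T_0}\sum_{\tau\le T_0}\|v_\tau-\mu_t\|^2\le\frac Q{T_0}\le\rho^2.$$
Splitting $v_t=\mu_{T_0}+(\mu_t-\mu_{T_0})+u_t$, we obtain
$$h_t\le\frac3{\lambda T_0}+\frac{3\rho^2+3\|u_t\|^2}\gamma\le\frac{6\rho^2+3\|u_t\|^2}\gamma. \tag{13}$$

By reflection, assume that the left side attains the minimum defining $m(\rho/2)$. Then $-g'(z)\le m(\rho/2)$ for almost all $z>-\rho/2$. Use the fixed potential $\Psi_t(w)=a|w+\rho/4|$. If $\delta_t=0$, the excess is zero. Otherwise there are three cases.

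1. If $\|u_t\|>\rho/4$, then (9) and (13) give $\chi_t=O(a^2\|u_t\|^2/\gamma)$.
2. If $\|u_t\|\le\rho/4$ and $\delta_t>0$, then (8) gives $w_t\ge-\rho/4$. The potential has slope $a$ along the whole step, so $\chi_t\le0$.
3. If $\|u_t\|\le\rho/4$ and $\delta_t<0$, write $\chi_t=\int_0^{|\delta_t|}\big(\Psi_t'(w_t-\theta)-g'(z_t-\theta)\big)d\theta$ and let $\theta_0=\min\{|\delta_t|,(w_t+\rho/4)_+\}$. Beyond $\theta_0$ the integrand is nonpositive. Before $\theta_0$ it is at most $2a$, and $z_t-\theta>-\rho/2$. So (7) gives $\theta_0\le2m(\rho/2)h_t$, and (13) gives $\chi_t=O(a\,m(\rho/2)\rho^2/\gamma)$.

By (12), the total excess is $O(a^2Q/\gamma)$. Lemma 8 now yields $\sum_{t>T_0}d_t=O(a^2Q/\gamma+a)=O(\gamma)$. □

**Lemma 9.** *In the notation above, $|w(x^*)-w^0|\le2\rho$.*

*Proof.* By symmetry, suppose $w(x^*)=w^0+r$ with $0<r\le2$. Then $w^0\ge0$, since a negative $w^0$ would be the right endpoint of $w(K)$. Choose $x'\in K$ with $w(x')=w^0+r/4$.

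In a round with $\|\tilde u_t\|\le r/4$, the argument of $g$ at $x^*$ is at least $w^0+3r/4$. The argument at $x'$ lies in $[0,w^0+r/2]$. So $x^*$ pays at least $\frac r4m(r/2)$ more than $x'$.

There are at most $16Q/r^2$ other rounds. In each of them $x^*$ saves at most $a(3r/4+2\|\tilde u_t\|)\le20a\|\tilde u_t\|^2/r$. The optimality of $x^*$ gives
$$\Big(T-\frac{16Q}{r^2}\Big)\frac r4\,m(r/2)\le\frac{20aQ}r.$$
Since $m\le a$, this implies $T(r/2)^2m(r/2)\le24aQ$. Hence $r/2\le\rho$. □

*Proof.* **[Theorem 1, upper bound]** For $b=0$, use Theorem 3. For $b>0$, inequality (2) and $b\le a/4$ give $a=O(\Lambda(Q))$. So Theorem 2, tuned as in (5), has regret $O(\Lambda(Q)+G/b)$, where $G=a^2+J$. Theorem 3 has regret $O(\sqrt{QG})$. We use the better of the two. Finally,
$$\min\{\sqrt{QG},G/b\}\le2\min\{a\sqrt Q,a^2/b\}+2\min\{\sqrt{QJ},J/b\},$$
and the first term on the right is $O(\Lambda(Q))$ by (2). □

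## 4 Implications for Risk-Penalized Investing

Let $K$ be the simplex. Let $v_t$ be the vector of net returns, with $\|v_t\|\le1$ and entries in $[-3/4,3/4]$. Consider an investor who maximizes log-wealth less $\kappa$ times the sum of her absolute returns. Her link is
$$g_\kappa(z)=-\log(1+z)+\kappa|z|.$$
It has a corner at zero for every $\kappa>0$. The corner affects the dependence on the horizon only above a sharp threshold.

**Corollary 10.** *For $0\le\kappa\le1$, the regularized leader with $\gamma=1$ has regret $O(n\log(1+Q))$ for all $T$. For fixed $\kappa>1$, two assets, sufficiently large $T$ and $1\le Q\le\log T$, the minimax regret is $\Theta(\sqrt{Q\log T})$, with constants depending on $\kappa$.*

*Proof.* The link is $(4+\kappa)$-Lipschitz, and away from zero $1/4\le g_\kappa''\le16$.

For $\kappa\le1$, its minimizer $z_0$ lies in $[0,3/4]$. If $z_0<3/4$, then the right derivative at $z_0$ is zero and $g_\kappa''\le1$ to the right of $z_0$. So in all cases the link obeys $\omega_+(\varepsilon)=\min\{\varepsilon,1\}$ and $\omega_-\equiv5$. Thus $J\le5$, and Theorem 2 applies.

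For $\kappa>1$, the minimizer is $0$. Lemma 6 applies with $\beta=16$, $A_k\ge\kappa-1$ and $B_k\ge\kappa+1$. Hence $J'$ is of order $\log T$, and the lower bound follows because $Q\le\log T$. Theorem 3 with the constant profile $\omega_\pm\equiv4+\kappa$ gives the upper bound. □

Above the threshold, a variation of only $\log T$ already forces regret of order $\log T$.

## 5 Gradual Variation

The algorithm for monotone links is an optimistic leader in the sense of [CYL+12, RS13]. Its hint deliberately overestimates the slope. By monotonicity, an overestimate in the correct direction does no harm, so only the change in the vector has to be paid for.

*Proof.* **[Theorem 4]** (1) By reflection, assume $g$ is nondecreasing. Keep $F_t$, $x_t$ and $H_t$ from Section 3.1, with $b_t=b$. Set $v_0=0$ and play
$$\hat x_t=\arg\min_{x\in K}\big(F_{t-1}(x)+2a\,v_{t-1}\cdot x\big).$$
Fix $t$, and let $y=\hat x_t-x_{t+1}$ and $d=f_t(\hat x_t)-f_t(x_{t+1})$. The optimality of $\hat x_t$ and of $x_{t+1}$ gives
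$$2a\,v_{t-1}\cdot y\le F_{t-1}(x_{t+1})-F_{t-1}(\hat x_t)\le d-\tfrac12\|y\|_{H_t}^2.$$
If $d>0$, then monotonicity gives $v_t\cdot y>0$, and so $d\le a\,v_t\cdot y$. Therefore
$$2d\le2a(v_t-v_{t-1})\cdot y+d-\tfrac12\|y\|_{H_t}^2.$$
Maximizing over $y$ yields $d\le2a^2\|v_t-v_{t-1}\|^2_{H_t^{-1}}$. This bound is trivial when $d\le0$.

Let $p_t=(v_t-v_{t-1})/2$. Then $\sum_{\tau\le t}p_\tau p_\tau^\top\preceq\sum_{\tau\le t}v_\tau v_\tau^\top$ and $\sum_t\|p_t\|^2\le(V+1)/4\le V$. By (3) and (4), the regret is at most $\gamma/2+8a^2\Gamma(V)$. Now tune $\gamma$ as in (5).

(2) Let $s=\lfloor(T/2)^{1/3}\rfloor$ and $\eta=\sqrt{V/(8T)}$. Using coordinates $0,1,\dots,s^2$, take
$$K=\{x:\ x(0)=1/2,\ |x(i)|\le1/(2s)\text{ for }1\le i\le s^2\}.$$
Play $s^2$ blocks of $2s$ rounds each, followed by zero vectors. In round $j$ of block $i$, use
$$v=\eta(\alpha_je_i+\xi_{ij}e_0),\qquad\alpha_j=\min\{j,\,2s+1-j\},$$
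where the $\xi_{ij}$ are independent uniform signs. Then $\|v\|^2\le2\eta^2s^2\le1$. Consecutive vectors are at squared distance at most $6\eta^2$, so the gradual variation is at most $V$.

Since $|\alpha_jx(i)|\le1/2$, the cost equals $\eta/2+\eta\,\xi_{ij}\alpha_jx(i)$. Every algorithm pays $\eta/2$ in expectation in each such round. Relative to this, the best fixed point saves $\frac\eta{2s}\big|\sum_j\xi_{ij}\alpha_j\big|$ in block $i$. The signed sum has variance at least $2s^3/3$, and its fourth moment is at most three times its squared variance. By Lemma 11, the expected regret is $\Omega(\eta s^{5/2})=\Omega(\sqrt V\,T^{1/3})$. □

## 6 Conclusions

The sign hypothesis in the theorem of Hazan and Kale cannot be deleted, but it can be weakened to the convergence of one integral. For classes defined by a slope profile and a compatible curvature, the truncated integral determines the additional regret up to a universal constant. Under the sign hypothesis, gradual variation can replace quadratic variation.

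**Open questions:** Theorem 1 concerns the hardest link with a given profile. An individual link may be easier, and a link-by-link characterization remains open. Theorem 3 uses the horizon, and we do not know whether this is necessary for very asymmetric profiles. We have not shown that the exponent $1/3$ in Theorem 4 is optimal. Finally, our lower bound in terms of $n$ uses a cube, so it does not address the question in [HK15] about the dependence on the number of assets and the market variability for plain log-wealth.

## References

[ABRT08] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. In *COLT*, 2008.

[BD00] R. Bhatia and C. Davis. A better bound on the variance. *American Mathematical Monthly*, 107(4):353–357, 2000.

[BHR07] P. L. Bartlett, E. Hazan, and A. Rakhlin. Adaptive online gradient descent. In *NIPS*, 2007.

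[CO20] N. Campolongo and F. Orabona. Temporal variability in implicit online learning. In *NeurIPS*, 2020.

[Cov91] T. Cover. Universal portfolios. *Mathematical Finance*, 1(1), 1991.

[CYL+12] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. In *COLT*, 2012.

[HAK07] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69(2–3):169–192, 2007.

[HK14] E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *Journal of Machine Learning Research*, 15:2489–2512, 2014.

[HK15] E. Hazan and S. Kale. An online portfolio selection algorithm with regret logarithmic in price variation. *Mathematical Finance*, 25(2):288–310, 2015.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

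[RS13] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

[TLL23] C.-E. Tsai, Y.-T. Lin, and Y.-H. Li. Data-dependent bounds for online portfolio selection without Lipschitzness and smoothness. In *NeurIPS*, 2023.

[TW00] E. Takimoto and M. K. Warmuth. The minimax strategy for Gaussian density estimation. In *COLT*, 2000.

[YMJZ14] T. Yang, M. Mahdavi, R. Jin, and S. Zhu. Regret bounded by gradual variation for online convex optimization. *Machine Learning*, 95(2):183–223, 2014.

[ZYLZ25] Y. Zhao, Y.-H. Yan, K. Y. Levy, and P. Zhao. Gradient-variation online adaptivity for accelerated optimization with Hölder smoothness. In *NeurIPS*, 2025.

## A A Fourth-Moment Inequality

Both lower-bound constructions use the following standard estimate.

**Lemma 11.** *If $\mathbf EY^4\le C(\mathbf EY^2)^2<\infty$, then $\mathbf E|Y|\ge\sqrt{\mathbf EY^2/C}$.*

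*Proof.* Hölder's inequality applied to $|Y|^{2/3}\cdot|Y|^{4/3}$ gives $(\mathbf EY^2)^3\le(\mathbf E|Y|)^2\,\mathbf EY^4$. Substitute the hypothesis and rearrange. □
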